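# Second-order accuracy of the five-point scheme for weighted obstacle problems with smooth data: no logarithm and no free-boundary regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the accuracy of the standard $(2d+1)$-point discretization of the weighted obstacle problem $u\ge0$, $s=-\operatorname{div}(a\nabla u)+f\ge0$, $us=\mu\omega$ on a box in $\mathbb R^d$, with smooth data and positive scalar functions $a$ and $\omega$. For $\mu=0$ and nonnegative Dirichlet data, the maximum nodal error is at most $Ch^2$. There is no logarithmic factor, and $C$ is controlled by the data alone. The free boundary may be singular or meet the fixed boundary, and strict complementarity may fail. For positive Dirichlet data, the same bound holds uniformly in $\mu\in[0,1]$ and extends to smooth curved domains. In the zero-weight case, the discrete and continuous noncontact sets agree up to a bounded number of cells in interior regions where $f$ has a positive lower bound. The proof rests on a new estimate for the continuous problem: the even part of the multiplier about any point has Dini mean oscillation, uniformly in the point and the weight.

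**Keywords:** weighted complementarity problem; obstacle problem; finite differences; maximum-norm error; singular free boundary

**Mathematics Subject Classification:** 35R35, 65N06, 65N15, 90C33

## 1. Introduction

A weighted complementarity problem (WCP), in the sense of Potra [1], prescribes the products of two nonnegative vectors. Its standard linear form is

$$x\ge0,\qquad Kx+q\ge0,\qquad x\circ(Kx+q)=w, \tag{1.1}$$

where $w\ge0$ and $\circ$ is the componentwise product. The choice $w=0$ gives the linear complementarity problem. Interior-point and smoothing Newton methods are available for solving (1.1) [1–3].

Many large instances come from contact and lubrication models of the form

$$u\ge0,\quad s=Lu+f\ge0,\quad us=w\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega, \tag{1.2}$$

where $Lu=-\operatorname{div}(a\nabla u)$. On a Cartesian mesh with widths $h_i$, the operator is replaced by

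$$(L_hx)(\xi)=\sum_{i=1}^d\sum_{\pm}\frac{a(\xi\pm h_ie_i/2)}{h_i^2}\,\big[x(\xi)-x(\xi\pm h_ie_i)\big], \tag{1.3}$$

and $f,g,w$ are sampled at the nodes. This yields (1.1) with a symmetric positive-definite matrix $K=K_h$. For $d=2$ it is the five-point scheme.

Wu and Liu [3] proved that their smoothing Newton method solves every such discrete problem, for all weights and without strict complementarity. They also examined how well the discrete solutions approximate the continuum. Their observed orders were close to two for an obstacle problem and ranged from 1.27 to 2.22 for Reynolds cavitation. On an analytical benchmark, the contact boundary was found to within one cell. They emphasized that these experiments establish neither a continuum convergence theorem nor convergence of the active set.

The classical theory does not give these orders. Maximum-norm estimates go back to Baiocchi [4] and Nitsche [5]. For linear finite elements satisfying a discrete maximum principle, the standard bound is $O(h^2|\log h|)$ for $W^{2,\infty}$ solutions. Under nondegeneracy, it leads to interface estimates of order $h|\log h|^{1/2}$ [6, 7]. Estimates obtained through regularization also contain logarithms [8, 9].

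For finite differences, Taylor expansion gives $O(h^2)$ when $u$ has bounded higher derivatives up to the free boundary; cf. [10]. Smooth data do not ensure this. Contact sets can have a Cantor-like structure [11], and convergence to the blow-up at a singular point can be slower than every power [12]. The optimal $C^{1,1}$ regularity of $u$ is not enough either, as Remark 4.1 shows.

We ask whether the scheme is second-order accurate for all smooth data, whatever the free boundary may be. Table 1 places the answer among the earlier estimates.

**Table 1.** Maximum-norm estimates for obstacle problems.

| Approach | Information required | Error |
|---|---|---|
| Linear elements [4–6] | $u\in W^{2,\infty}$; zero weight | $h^2\lvert\log h\rvert$ |
| Taylor expansion, cf. [10] | Higher derivatives of $u$ up to the free boundary; zero weight | $h^2$ |
| Theorem 4.1 | Bounds on the data only (Assumption 2.1) | $h^2$, uniformly in the weight |

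We prove three results.

- On a box, with smooth data and zero weight, the nodal error is $O(h^2)$. If the boundary data are positive, this holds uniformly for $w=\mu\omega$ with a fixed smooth $\omega>0$ and $0\le\mu\le1$, and also on smooth curved domains (Theorems 4.1 and 4.2).
- For zero weight, the noncontact set is recovered within distance $O(h)$ in interior regions where $f$ has a positive lower bound (Corollary 4.1).
- The even part of the multiplier $s$ about any point satisfies a uniform Dini estimate (Theorem 3.1). For the classical obstacle problem, this comes from the following fact: at any point, the relative deviations of the contact set from half-spaces, summed over all dyadic scales, are bounded by a dimensional constant.

Several earlier ideas enter the proof. Comparison with a shifted solution of a discrete linear problem comes from [4, 5]. The cancellation of even kernels on half-spaces is familiar from [13, 14]. Following the quadratic part of a solution across scales is the method of Andersson, Lindgren, and Shahgholian [15]. Our Lemma 3.2 is related to Monneau's monotonicity formula [16], and a logarithmic rate of convergence at singular points is proved in [17]. To our knowledge, the bound that is uniform over base points, weights, and sign-changing loads is new, as is its use in error analysis.

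Section 2 fixes the assumptions and recalls the results that we use. Section 3 proves the Dini estimate, and Section 4 derives the error bounds. Section 5 applies them to the benchmarks of [3], and Section 6 concludes.

## 2. Preliminaries

Let $d\ge2$. We write $B_r(\xi)$ for an open ball, $B_r=B_r(0)$, and $\langle F\rangle_r$ for the mean of $F$ over $B_r$. The all-ones vector is $\mathbf 1$. A *half-space* is a closed affine half-space. In particular, it may contain or miss a given ball.

**Assumption 2.1.** The domain is $\Omega=\prod_i(0,l_i)$. The data satisfy $a,g\in C^4(\overline\Omega)$ and $f,\omega\in C^2(\overline\Omega)$, with $a,\omega>0$ on $\overline\Omega$. The weight is $w=\mu\omega$, and one of the following holds:

- (Z) $\mu=0$ and $g\ge0$ on $\partial\Omega$;
- (P) $0\le\mu\le1$ and $g\ge g_0>0$ on $\partial\Omega$.

Each $l_i/h_i$ is an integer, and $\kappa h\le h_i\le h$ for a fixed $\kappa>0$.

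Constants $C,c>0$ may depend on $\Omega$, $\kappa$, the norms above, the minima of $a$ and $\omega$, and, in case (P), on $g_0$. They never depend on $h$ or $\mu$.

Put $b=\sqrt a$ and

$$\tilde u=bu,\qquad \tilde s=s/b,\qquad \tilde f=f/b+u\Delta b .$$

This substitution turns (1.2) into

$$\Delta\tilde u=\tilde f-\tilde s,\qquad \tilde u\tilde s=w. \tag{2.1}$$

For a function $F$ on $\Omega$, let $\bar F$ be its periodic extension by odd reflection across all faces. If $v\in H_0^1(\Omega)$ and $-\Delta v=F\in L^\infty(\Omega)$, then $-\Delta\bar v=\bar F$ in $\mathbb R^d$.

**Lemma 2.1.** *Problem (1.2) has a unique solution with $u\in H^1(\Omega)$ and $s\in L^\infty(\Omega)$. Moreover, $u\in W^{2,p}(\Omega)$ for all $p<\infty$, and $\|s\|_\infty+\|u\|_{C^1(\overline\Omega)}\le C$.*

*Proof.* For $\mu=0$, existence and the bound $0\le s\le f_+$ are classical [18].

For $\mu>0$, put $M=\max\{\|f\|_\infty,\max\omega/g_0\}$ and $t=\mu\min\omega/M$. Convex minimization gives a solution of $Lu+f=w/\max\{u,t\}$ with boundary values $g\ge t$. Since $Lu\ge0$ on $\{u<t\}$, the maximum principle gives $u\ge t$. Hence $u$ solves (1.2), with $s\le M\max\omega/\min\omega$.

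Two solutions satisfy $(u_1-u_2)(s_1-s_2)\le0$, and integration gives uniqueness. The maximum principle bounds $u$. By (2.1), the function $b(u-g)\in H_0^1(\Omega)$ then has a bounded Laplacian. Interior $W^{2,p}$ estimates for its odd extension complete the proof. □

Let $x$ denote the unique solution of the discrete problem (1.1); see [3, Corollary 4.3]. The matrix $K_h$ has nonpositive off-diagonal entries, $K_h\mathbf 1\ge0$, and $K_h^{-1}\ge0$.

**Lemma 2.2.** *We have $\|K_h^{-1}\mathbf 1\|_\infty\le C$. If the nodal vectors $y,z,\sigma$ satisfy $z,\sigma\ge0$ and $z\circ\sigma=w$, then*

$$\|x-y\|_\infty\le\|y-z\|_\infty+\big\|K_h^{-1}|K_hy+q-\sigma|\big\|_\infty . \tag{2.2}$$

*Proof.* Take $k\ge1+2\|\nabla\log a\|_\infty$ and write $a_\pm=a(\xi\pm h_1e_1/2)$. Then

$$-L_he^{k\xi_1}=e^{k\xi_1}h_1^{-2}(1-e^{-kh_1})(a_+e^{kh_1}-a_-)\ge c .$$

Thus $K_h(C'-e^{k\xi_1})\ge c\mathbf 1$ for a large constant $C'$, which proves the first claim.

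Put $\pi=x-y-\|y-z\|_\infty\mathbf 1-K_h^{-1}|K_hy+q-\sigma|$. At a node where $\pi>0$, we have $x>z$ and hence $K_hx+q\le\sigma$. Therefore $K_h\pi\le0$ at that node. It follows that $\pi_+^\top K_h\pi_+\le\pi_+^\top K_h\pi\le0$, so $\pi\le0$. The bound on $y-x$ is symmetric. □

We use two standard estimates [19]. If $u\ge0$ and $|\Delta u|\le M$ in $B_{2r}$, then

$$\sup_{B_r}u\le C\big(\inf_{B_r}u+Mr^2\big),\qquad |\nabla u(0)|\le C\big(u(0)/r+Mr\big). \tag{2.3}$$

The first also holds for concentric boxes with a fixed dilation ratio and bounded aspect ratio.

A *model solution* is a function $U\ge0$ with $\Delta U=\chi_{\{U>0\}}$ in $B_1$. Its contact set is $\Lambda=\{U=0\}$. The only result that we need from free-boundary theory is Caffarelli's regularity theorem, in its uniform form [20, 21].

**Theorem 2.1.** (Caffarelli) *For every $\theta>0$, there are $r_0,\alpha\in(0,1)$ and $C$, depending only on $d$ and $\theta$, with the following property. Suppose $U$ is a model solution, $0\in\partial\{U>0\}$, and $\langle\chi_\Lambda\rangle_{r_0}\ge\theta$. Then, in $B_{1/C}$ and after a rotation, $\Lambda$ is the subgraph of a function whose $C^{1,\alpha}$ norm is at most $C$.*

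The hypothesis is often stated as a lower bound on the width of $\Lambda\cap B_{r_0}$, which the density bound implies.

**Corollary 2.1.** *For every $\theta>0$, there are $r_1,\alpha\in(0,1)$ and $C_1$, depending only on $d$ and $\theta$, such that every model solution with $\langle\chi_\Lambda\rangle_{r_1}\ge\theta$ satisfies*

$$\inf_\Pi\langle|\chi_\Lambda-\chi_\Pi|\rangle_\lambda\le C_1\lambda^\alpha,\qquad 0<\lambda\le1,$$

*where $\Pi$ ranges over half-spaces. If also $U(0)=0$, then $\langle\chi_\Lambda\rangle_\lambda\ge\frac12-C_1\lambda^\alpha$.*

*Proof.* Take $r_0$ from Theorem 2.1 for the density $2^{-d}\theta$, and set $r_1=r_0/4$. By enlarging $C_1$, we may assume that $\lambda\le r_1$ is small. If $B_\lambda$ contains no free-boundary point, it either lies in $\Lambda$ or misses $\Lambda$, and both claims hold.

Otherwise, choose a free-boundary point $\eta_0\in B_\lambda$. Since $B_{2r_1}(\eta_0)\supset B_{r_1}$, Theorem 2.1 applies to $4U(\eta_0+\cdot/2)$. In $B_\lambda$, the set $\Lambda$ therefore differs from its tangent half-space $\Pi$ at $\eta_0$ only within distance $C\lambda^{1+\alpha}$ of $\partial\Pi$. If $0\in\Lambda$, this also gives $\operatorname{dist}(0,\Pi)\le C\lambda^{1+\alpha}$. Both claims follow. □

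## 3. A uniform Dini estimate for the multiplier

All constants in this section depend only on $d$. We treat separately the scales where the mean of the multiplier is small and those where it is not.

### 3.1. Local solutions

**Definition 3.1.** A *local solution* with load $f$ and parameter $\epsilon\ge0$ is a pair of nonnegative functions $u\in\bigcap_{p<\infty}W^{2,p}(B_4)$ and $s\in L^\infty(B_4)$ such that

$$\Delta u=f-s,\qquad us=\epsilon^2e^{\ell}\quad\text{a.e.},$$

where $\ell$ is 1-Lipschitz and $\ell(0)=0$. It is *normalized* if $\epsilon\le1$ and $|f(\eta)-1|\le|\eta|$.

**Lemma 3.1.** *Let $(u,s)$ be a local solution, $0<r\le1$, and $N\ge0$. If $f\le N$ in $B_{4r}$, then $s\le e^r(N+C\epsilon/r)$ a.e. in $B_{2r}$.*

*Proof.* If $\epsilon=0$, then $s=f\chi_{\{u=0\}}$, because $\Delta u=0$ a.e. on $\{u=0\}$.

Let $\epsilon>0$ and $\eta_0\in B_{2r}$. Denote by $w_0$ the infimum of $\epsilon^2e^\ell$ on $B_r(\eta_0)$, and put

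$$t=\frac{w_0}{N+\sqrt{2dw_0}/r},\qquad p(\eta)=t\Big(1-\frac{|\eta-\eta_0|^2}{r^2}\Big).$$

On $\{u<p\}$, we have $\Delta u\le N-w_0/t=-\sqrt{2dw_0}/r\le\Delta p$. By the maximum principle, this set is empty. Hence $u(\eta_0)\ge t$ and $s(\eta_0)\le e^rw_0/t$. □

Until the end of Proposition 3.1, $(u,s)$ is normalized. For $0<r\le1$, define

$$u_r=r^{-2}u(r\,\cdot),\qquad s_r=s(r\,\cdot),\qquad \rho=\epsilon+\sqrt{u(0)},\qquad E(r)=r+\rho/r,$$

$$\delta(r)=\langle s\rangle_r,\qquad \gamma(r)=\inf_\Pi\langle|s-\chi_\Pi|\rangle_r\le\delta(r).$$

Lemma 3.1 and (2.3) give

$$s+|\Delta u|\le C\ \text{ in }B_2,\qquad s_r\le1+CE(r)\ \text{ in }B_2,\qquad u(\eta)\le C(\rho+|\eta|)^2\ \text{ in }B_1. \tag{3.1}$$

In particular, $\gamma$ and $\delta$ are bounded. If $\rho<1$, every fixed positive power of $E$ has a bounded integral over $(\rho,1)$ with respect to $dr/r$.

### 3.2. Scales of small density

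**Lemma 3.2.** *There is $\theta\in(0,\frac14]$ with the following property. If $\rho\le r_-<r_+\le1$ and $\delta\le\theta$ on $(r_-,r_+)$, then*

$$\int_{r_-}^{r_+}\delta(r)\frac{dr}r\le C .$$

*Proof.* By monotone convergence, we may assume $r_->0$. Let $\zeta$ be a positive multiple of $(1-|\eta|^2)_+^5$. Define radial functions $\phi,\psi\ge0$ by $\nabla\zeta=-\phi\,\eta$ and $\nabla\phi=-\psi\,\eta$, and normalize $\zeta$ so that $\int\phi=1$. Set

$$A(r)=\int\phi\,D^2u_r=\int u_r\,D^2\phi,$$

and let $A_0(r)$ be the trace-free part of $A(r)$. By (3.1), these matrices are bounded for $\rho\le r\le1$.

For smooth $u$, integration by parts gives

$$rA'(r)=\int\phi\,\eta\cdot\nabla D^2u_r=\int\Delta u_r\,D^2\zeta .$$

The identity between the outer terms extends to $W^{2,p}$ functions by approximation. Since $D^2\zeta=\psi\,\eta\eta^\top-\phi I$ has integral zero,

$$rA'(r)=\int s_r\,(\phi I-\psi\,\eta\eta^\top)+O(r).$$

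Taking the Frobenius product with $A_0$ yields

$$\frac r2\frac{d}{dr}|A_0|^2=\int s_r\psi\Big(\frac{\operatorname{tr}A}{d}|\eta|^2-\eta^\top A\eta\Big)+O(r).$$

Put

$$\nu(r)=|\operatorname{tr}A(r)-1|+\sup_{B_1}|2u_r-\eta^\top A(r)\eta| .$$

The complementarity relation gives $s_ru_r\le C(\epsilon/r)^2\le CE(r)$. Also, $\psi|\eta|^2\ge c$ on $B_{1/2}\setminus B_{1/4}$. Consequently,

$$\frac r2\frac{d}{dr}|A_0|^2\ge c_2\big[\delta(r/2)-2^{-d}\delta(r/4)\big]-C_2\nu(r)\delta(r)-CE(r). \tag{3.2}$$

We claim that $\nu\le c_2/(4C_2)$ on $\mathcal I=[r_-/\theta,\theta r_+]$ if $\theta$ is small enough. Otherwise, there are counterexamples with $\theta_k\to0$ at radii $r_k$. By (3.1), a subsequence of the rescaled solutions converges locally uniformly in $\mathbb R^d$ to a function $U\ge0$ of at most quadratic growth, with $U(0)=0$. The rescaled loads tend to $1$. The rescaled multipliers tend to zero in $L^1_{\rm loc}$, since $\delta(Rr_k)\le\theta_k$ for $1\le R<1/\theta_k$. Thus $\Delta U=1$.

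By Liouville's theorem, $U$ is a quadratic polynomial. It is homogeneous because it attains its minimum value zero at the origin. Hence $\nu(r_k)\to0$, a contradiction.

Fix such a $\theta$ and integrate (3.2) over $\mathcal I$ against $dr/r$. Since $\delta$ is bounded, replacing $\delta(r/2)$ or $\delta(r/4)$ by $\delta(r)$ changes the integral by $O(1)$. We obtain

$$c_2\Big(1-2^{-d}-\frac14\Big)\int_{\mathcal I}\delta(r)\frac{dr}r\le C .$$

The rest of $(r_-,r_+)$ has logarithmic length at most $2\log(1/\theta)$. □

### 3.3. Scales of substantial density

Fix $\theta$ as in Lemma 3.2, and take $r_1,\alpha,C_1$ from Corollary 2.1 for the density $\theta/2$. Choose $\lambda_0\in(0,\frac12]$ with $C_1(\lambda_0r_1)^\alpha\le\frac18$.

**Lemma 3.3.** *There is $E_0\in(0,r_1]$ such that, whenever $E(R)\le E_0$ and $\delta(r_1R)\ge\theta$,*

$$\gamma(\lambda R)\le C\lambda^\alpha+C\lambda^{-d}E(R)^{1/3},\qquad 0<\lambda\le1, \tag{3.3}$$

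*and*

$$\delta(\lambda_0r_1R)\ge\theta. \tag{3.4}$$

*Proof.* Write $E=E(R)$. Let $U$ be the model solution with boundary values $u_R$, and let $\Lambda$ be its contact set. Put $t=2\epsilon/R$ and $p=(1-|\eta|^2)/d$.

In $B_1$, we have $u_Rs_R\le t^2$. Thus $s_R\le t$ and $\Delta u_R\ge1-2E$ wherever $u_R>t$. Moreover, $\Delta u_R\le1+E$ throughout $B_1$. Each of the functions

$$u_R-U-t-Ep,\qquad U-u_R-Ep$$

is therefore subharmonic where it is positive, and nonpositive on $\partial B_1$. Hence $|u_R-U|\le CE$.

Let $Z\subset B_1$ be convex. Test the identity

$$s_R-\chi_\Lambda=f(R\,\cdot)-1+\Delta(U-u_R)$$

with a cutoff supported in $Z$, equal to one at distance at least $E^{1/3}$ from $\partial Z$, and having Laplacian $O(E^{-2/3})$. The omitted layer has measure $O(E^{1/3})$, so

$$\Big|\int_Z(s_R-\chi_\Lambda)\Big|\le CE^{1/3}. \tag{3.5}$$

For small $E_0$, it follows that $\langle\chi_\Lambda\rangle_{r_1}\ge\theta/2$, and Corollary 2.1 applies to $U$. Since $0\le s_R\le1+CE$, (3.5) gives, for every half-space $\Pi$,

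$$\int_{B_\lambda}|s_R-\chi_\Pi|\le\int_{B_\lambda\cap\Pi}(1-s_R)+\int_{B_\lambda\setminus\Pi}s_R+CE\le\int_{B_\lambda}|\chi_\Lambda-\chi_\Pi|+CE^{1/3}.$$

This proves (3.3).

Suppose that (3.4) fails along a sequence with $E\to0$. The corresponding functions $U$ are uniformly bounded by (3.1), and $U(0)\to0$. A subsequence converges locally uniformly to a model solution $U_\infty$ with $U_\infty(0)=0$. The functions $\chi_\Lambda=1-\Delta U$ converge weakly-* to $\chi_{\Lambda_\infty}$. By (3.5),

$$\langle\chi_{\Lambda_\infty}\rangle_{r_1}\ge\theta,\qquad \langle\chi_{\Lambda_\infty}\rangle_{\lambda_0r_1}\le\theta\le\tfrac14 .$$

Corollary 2.1 bounds the second mean below by $3/8$, a contradiction. □

### 3.4. Summation over all scales

**Proposition 3.1.** *Every normalized local solution satisfies $\int_\epsilon^1\gamma(r)\,dr/r\le C$.*

*Proof.* Since $\gamma$ is bounded, we may discard a bounded number of intervals of bounded logarithmic length.

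First consider $\epsilon<r<\min\{\rho,1\}$. If $u(0)\le\epsilon^2$, then $\rho\le2\epsilon$ and this range can be discarded. Otherwise, $u(0)\ge\rho^2/4$. By (2.3), $u\ge c\rho^2$ on $B_r$ for $r\le c\min\{\rho,1\}$. For these radii, $\gamma(r)\le\delta(r)\le C\epsilon^2/r^2$, which contributes a bounded amount.

It remains to treat $\rho<r<1$. On the interval

$$J=\{R>0:\ 2\rho/E_0\le R\le E_0/2\},$$

we have $E\le E_0$. If $\delta(r_1R)<\theta$ for every $R\in J$, Lemma 3.2 finishes the proof. Otherwise, let $R_0$ be the largest $R\in J$ with $\delta(r_1R)\ge\theta$. Lemma 3.2 handles $(r_1R_0,r_1E_0/2)$, so only the radii $r\in J$ with $r\le R_0$ remain.

Put $R_j=\lambda_0^jR_0$. By (3.4) and induction, $\delta(r_1R_j)\ge\theta$ whenever $R_j\in J$. Given $r$, set

$$\lambda_*=\max\{r/R_0,\ E(r)^{1/(6d+2)}\}\le1,$$

and choose $j\ge0$ such that $\lambda=r/R_j\in(\lambda_0\lambda_*,\lambda_*]$. Then $R_j\in J$ and $E(R_j)\le E(r)/\lambda$. By (3.3),

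$$\gamma(r)\le C\lambda_*^\alpha+C\lambda_*^{-d-1/3}E(r)^{1/3}\le C(r/R_0)^\alpha+CE(r)^{\alpha/(6d+2)}+CE(r)^{1/6}.$$

Each term has a bounded integral against $dr/r$ over the remaining range. □

For a bounded function $F$, define the mean oscillation of its even part by

$$\beta_F(r)=\inf_{k\in\mathbb R}\big\langle|F(\eta)+F(-\eta)-k|\big\rangle_r .$$

**Theorem 3.1.** *Let $(u,s)$ be a local solution with any $\epsilon\ge0$. Suppose that $s$, $|f|$, and the Lipschitz constant of $f$ are at most $M$. Then*

$$\int_0^1\beta_s(r)\frac{dr}r\le CM .$$

*No sign condition on $f$ is required.*

*Proof.* We first show that every normalized local solution satisfies

$$\int_\epsilon^1\beta_s(r)\frac{dr}r\le C. \tag{3.6}$$

Let $V(t)$ be the fraction of $B_1$ lying in the slab $|\eta_1|<t$. Considering $t\le\frac12$ and $t\ge\frac12$ separately gives

$$\min\{V(t),1-V(t)\}\le C\,[V(2t)-V(t)].$$

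If a half-space $\Pi$ has its boundary at distance $tr$ from the origin, then

$$\beta_{\chi_\Pi}(r)\le\min\{V(t),1-V(t)\},\qquad |2\langle\chi_\Pi\rangle_r-1|=V(t),\qquad |2\langle\chi_\Pi\rangle_{r/2}-1|=V(2t).$$

Replacing $\chi_\Pi$ by $s$ changes each left-hand side by at most $C\langle|s-\chi_\Pi|\rangle_r$. With $\Theta=|2\delta-1|$, we obtain

$$\beta_s(r)\le C\,[\Theta(r/2)-\Theta(r)]+C'\gamma(r).$$

The first term telescopes upon integration, and $\Theta$ is bounded. Proposition 3.1 now gives (3.6).

In the general case, divide $u,s,f$ by $M$, so that $M=1$. Put $f_*=\max\{f(0),0\}$. We distinguish three ranges.

(i) Let $r<\epsilon'=\min\{\epsilon,1\}$. Since $s\le1$, we have $u\ge c\epsilon^2$. Hence (2.3) gives $|\nabla u|\le Cu/\epsilon'$ in $B_1$. Thus $|\nabla s|\le C/\epsilon'$ and $\beta_s(r)\le Cr/\epsilon'$.

(ii) Let $\epsilon\le r\le1$ and $f_*\le\max\{r,\epsilon/r\}$. Lemma 3.1 gives $\beta_s(r)\le C(r+\epsilon/r)$.

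(iii) The remaining radii satisfy $\epsilon/f_*<r<f_*$. If there are any, then

$$\hat u=f_*^{-3}u(f_*\,\cdot),\qquad \hat s=f_*^{-1}s(f_*\,\cdot)$$

is a normalized local solution with parameter $\epsilon/f_*^2$. Moreover, $\beta_s(r)=f_*\beta_{\hat s}(r/f_*)$, so (3.6) applies.

Each range contributes a bounded amount to the integral. □

## 4. Convergence analysis

We express the leading discretization error as an integral over scales and then bound that integral by Theorem 3.1.

### 4.1. The leading error of the linear scheme

Call a Schwartz function $\Psi$ *admissible* if it has integral zero and is even in each variable. For $F\in L^\infty(\Omega)$, put

$$m_\Psi(\xi,r)=\int_{\mathbb R^d}\Psi(\eta)\,\bar F(\xi+r\eta)\,d\eta .$$

As a function of $\xi$, this vanishes on $\partial\Omega$ by symmetry and has Lipschitz constant at most $C\|F\|_\infty/r$. Therefore,

$$|m_\Psi(\xi,r)|\le C\|F\|_\infty\operatorname{dist}(\xi,\partial\Omega)/r. \tag{4.1}$$

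This inequality is the reason that no analysis of the free boundary near $\partial\Omega$ will be needed.

Let $Q$ be the threefold convolution of $\chi_{[-1/2,1/2]}$ with itself, that is, the quadratic B-spline. Define the positive averaging operator

$$(Q_hF)(\xi)=\int\bar F(\xi_1+h_1\eta_1,\dots,\xi_d+h_d\eta_d)\prod_iQ(\eta_i)\,d\eta .$$

It is used only in the proof. Let $\Delta_h$ be the $(2d+1)$-point Laplacian and $P_t$ the Gaussian kernel of $e^{t\Delta}$. The functions $\Psi_i=(\frac1{12}\partial_i^4+\frac18\partial_i^2)P_1$ are admissible.

**Lemma 4.1.** *Let $F\in L^\infty(\Omega)$. Let $v$ and $v_h$ solve $-\Delta v=F$ and $-\Delta_hv_h=Q_hF$, with zero boundary values. At every node,*

$$v_h(\xi)-v(\xi)=2\sum_ih_i^2\int_h^\infty m_{\Psi_i}(\xi,r)\frac{dr}r+O(h^2\|F\|_\infty).$$

*Proof.* The odd periodic extensions have mean zero, so

$$\bar v=\int_0^\infty P_t*\bar F\,dt,\qquad \bar v_h=\int_0^\infty e^{t\Delta_h}Q_hF\,dt .$$

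The operator $e^{t\Delta_h}Q_h$ convolves $\bar F$ with a product of one-dimensional probability densities. In particular, times $t\le h^2$ contribute $O(h^2\|F\|_\infty)$ to both integrals.

For $t\ge h^2$, rescale space by $\sqrt t$ and put $\tau=h_i/\sqrt t\le1$. The $i$th density has Fourier transform

$$G(k)=\exp\Big(-\frac4{\tau^2}\sin^2\frac{\tau k}2\Big)\Big(\frac{\sin(\tau k/2)}{\tau k/2}\Big)^3 .$$

Set $\Phi(k)=G(k)-e^{-k^2}\big[1+\tau^2(k^4/12-k^2/8)\big]$.

For $|k|\le\pi/\tau$, we have $4\tau^{-2}\sin^2(\tau k/2)\ge4k^2/\pi^2$, and Taylor's formula gives $|\Phi|+|\Phi'|\le C\tau^4e^{-k^2/4}$. For $k=2\pi j/\tau+k'$ with $j\ne0$ and $|k'|\le\pi/\tau$, the triple zero of the second factor gives

$$|G|+|G'|\le C\tau^3|j|^{-3}e^{-k'^2/4}.$$

The Gaussian term is exponentially small for $|k|>\pi/\tau$. Hence $\|\Phi\|_{H^1(\mathbb R)}\le C\tau^3$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse transform of $\Phi$ has $L^1$ norm $O(\tau^3)$.

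The rescaled product density therefore equals $P_1+\sum_i(h_i^2/t)\Psi_i$, up to an $L^1$ error $O(h^3t^{-3/2})$. Integrating over $t\ge h^2$ and substituting $r=\sqrt t$ proves the lemma. □

**Remark 4.1.** The integral can diverge logarithmically even when $v$ is locally $C^{1,1}$. Take $h_i=h$, fix an interior point $\xi$ common to the meshes, and let

$$F(\xi+\eta)=Y(\eta)=|\eta|^{-4}\sum_i\eta_i^4-\frac3{d+2}.$$

Here $Y$ is a spherical harmonic of degree four. Thus $v$ is a multiple of $|\eta|^2Y$ plus a harmonic function. Since $\sum_i\Psi_i$ equals $|\eta|^4YP_1/192$ plus a radial function, $\sum_im_{\Psi_i}(\xi,r)$ has a positive limit as $r\to0$. The error at $\xi$ is then of exact order $h^2|\log h|$.

The next result shows that complementarity with smooth data excludes this behavior. From now on,

$$v=b(u-g),\qquad F=-\Delta v=\tilde s-\tilde f+\Delta(bg). \tag{4.2}$$

**Proposition 4.1.** *Under Assumption 2.1, every admissible $\Psi$ satisfies*

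$$\sup_{\xi\in\Omega}\int_0^\infty|m_\Psi(\xi,r)|\frac{dr}r\le C_\Psi. \tag{4.3}$$

*Moreover, $|\partial_i^2\tilde u|+|\partial_i^2u|\le C$ in $\Omega$ for each $i$. In case (P), $|\nabla\tilde u|^2\le C\tilde u$.*

*Proof.* Fix $\xi$ and put $R=c_0\operatorname{dist}(\xi,\partial\Omega)$, where $c_0\le\frac14$ is a small fixed constant. By (2.1), the pair $R^{-2}\tilde u(\xi+R\,\cdot)$, $\tilde s(\xi+R\,\cdot)$ is a local solution. Lemma 2.1 supplies the bounds required in Theorem 3.1. It also shows that $F-\tilde s$ is Lipschitz. Writing $\beta=\beta_{F(\xi+\cdot)}$, we conclude that

$$\int_0^R\beta(r)\frac{dr}r\le C .$$

For $r\le R$, choose $N$ with $2^Nr\le R<2^{N+1}r$, and let $k_j$ be an optimal constant in $\beta(2^jr)$. Then $|k_0|\le C$ and $|k_j-k_0|\le C\sum_{n\le j}\beta(2^nr)$ for $j\le N$. Since $\Psi$ is even and has integral zero,

$$2m_\Psi(\xi,r)=\int\Psi(\eta)\big[\bar F(\xi+r\eta)+\bar F(\xi-r\eta)-k_0\big]\,d\eta .$$

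Split this integral into dyadic annuli and use $|\Psi|\le C(1+|\eta|)^{-d-1}$. This gives

$$|m_\Psi(\xi,r)|\le C\sum_{j=0}^N2^{-j}\beta(2^jr)+Cr/R .$$

The integral over $r\le R$ is therefore bounded. Estimate (4.1) handles $r\ge R$ and proves (4.3).

For $T>0$, the heat representation gives

$$\partial_i^2(P_T*\bar v)(\xi)=2\int_{\sqrt T}^\infty m_{\partial_i^2P_1}(\xi,r)\frac{dr}r .$$

Letting $T\to0$ shows that $\partial_iv$ is uniformly Lipschitz along every line parallel to $e_i$. The bounds on $\partial_i^2\tilde u$ and $\partial_i^2u$ follow.

Finally, assume (P). Let $M>0$ bound $|\partial_i^2\tilde u|$, and put $t=|\partial_i\tilde u(\xi)|$. Move from $\xi$ a distance $t/M$ in whichever direction $\pm e_i$ decreases $\tilde u$. The function is nonincreasing along this segment. If the segment stays in $\Omega$, nonnegativity gives $t^2\le2M\tilde u(\xi)$. If it reaches $\partial\Omega$, then $\tilde u(\xi)\ge g_0\min b$, while $t\le C$. In both cases, $t^2\le C\tilde u(\xi)$. □

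### 4.2. Second-order convergence

**Theorem 4.1.** *Under Assumption 2.1, the solutions of the discrete problem (1.1) and the continuous problem (1.2) satisfy*

$$\max_\xi|x(\xi)-u(\xi)|\le Ch^2,$$

*where the maximum is over all nodes. The constant is independent of $h$, $\mu$, and the geometry of the contact set.*

*Proof.* **Step 1: a comparison function.** Let $v_h$ correspond to (4.2), and put $y=g+v_h/b$. Then $y=g$ at boundary nodes. Lemma 4.1 and Proposition 4.1 give

$$|y-u|\le Ch^2. \tag{4.4}$$

Together with the bounds on $\nabla u$ and $\partial_i^2u$, this shows that the first and pure second difference quotients of $y$ are bounded. We construct $z$ and $\sigma$ for Lemma 2.2.

**Step 2: the equation.** Write $\xi_i^\pm=\xi\pm h_ie_i$. At an interior node,

$$b\Delta_h(by)-by\Delta_hb=\sum_{i,\pm}h_i^{-2}\,b(\xi)b(\xi_i^\pm)\,[y(\xi_i^\pm)-y(\xi)].$$

Taylor's formula gives

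$$b(\xi)b(\xi_i^\pm)=a(\xi\pm h_ie_i/2)+\tfrac14h_i^2\big[b\,\partial_i^2b-(\partial_ib)^2\big](\xi)+O(h^3).$$

Using the bounded difference quotients of $y$, and then $by=bg+v_h$, we obtain

$$\begin{aligned}L_hy&=-b\Delta_h(by)+by\Delta_hb+O(h^2)\\&=b\,[Q_hF-\Delta(bg)+u\Delta b]+O(h^2).\end{aligned} \tag{4.5}$$

Call an interior node *deep* if it has no neighbor on $\partial\Omega$. At a deep node, $Q_h$ averages over a box $Z$ with half-widths $3h_i/2$, and the concentric open box with half-widths $2h_i$ lies in $\Omega$.

Since $Q_h$ is a product of symmetric one-dimensional averages, it changes a function with bounded pure second derivatives by $O(h^2)$. This applies to $\tilde f$, $\Delta(bg)$, and $\tilde u$. Hence (4.2) and (4.5) give, at deep nodes,

$$L_hy+f=\sigma+O(h^2),\qquad \sigma:=b\,Q_h\tilde s\ge0. \tag{4.6}$$

**Step 3: complementarity.** We claim that, at every deep node,

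$$|u\sigma-w|\le Ch^2\sigma. \tag{4.7}$$

If $\sigma=0$, then $\mu=0$ and the claim is trivial. Otherwise, (2.1) gives

$$(u\sigma-w)(\xi)=Q_h\big[(\tilde u(\xi)-\tilde u)\tilde s\big](\xi)+(Q_hw-w)(\xi).$$

The last term is $O(\mu h^2)$, which is $O(h^2\sigma)$ because $\tilde s\ge c\mu$.

If $\min_Z\tilde u\le h^2$, then (2.3) gives $\tilde u\le Ch^2$ on $Z$, and (4.7) follows. This covers the case $\mu=0$, since $\sigma>0$ then forces $\tilde u$ to vanish somewhere in $Z$.

In the remaining case, $\mu>0$ and $\tilde u>h^2$ on $Z$. By (2.3), $\tilde u$ is comparable to $\tilde u(\xi)$ on $Z$, so $\tilde s$ is comparable to $\sigma$. The gradient bound of Proposition 4.1 and the relation $\tilde s=\mu\omega/\tilde u$ give

$$|\tilde u-\tilde u(\xi)|\le Ch\sqrt{\tilde u(\xi)},\qquad |\tilde s-\tilde s(\xi)|\le\frac{Ch\sigma}{\sqrt{\tilde u(\xi)}}\qquad\text{on }Z.$$

Therefore,

$$Q_h\big[(\tilde u(\xi)-\tilde u)\tilde s\big](\xi)=\tilde s(\xi)\,(\tilde u-Q_h\tilde u)(\xi)+O(h^2\sigma)=O(h^2\sigma).$$

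This proves (4.7). Set $z=w/\sigma$ if $\sigma>0$, and $z=u$ otherwise. Then $z\ge0$, $z\sigma=w$, and $|z-y|\le Ch^2$.

**Step 4: the boundary layer.** At the other interior nodes, set $z=u$. Take $\sigma=w/u$ if $\mu>0$, and $\sigma=0$ if $\mu=0$. At these nodes, $L_hy+f-\sigma=O(1)$ and $K_h\mathbf 1\ge ch^{-2}$. Combined with (4.6), this yields

$$|K_hy+q-\sigma|\le Ch^2(\mathbf 1+K_h\mathbf 1). \tag{4.8}$$

Lemma 2.2 gives $\|x-y\|_\infty\le Ch^2$, and (4.4) completes the proof. □

**Remark 4.2.** (1) The order is optimal. For $a=1$, $\mu=0$, and $u=1+\xi_1^4$, the error is exactly $2h_1^2K_h^{-1}\mathbf 1$.

(2) By (2.2), the theorem remains valid if the nodal load is changed by $O(h^2)$.

(3) Inexact solutions are also covered. Given a computed pair $(\hat x,\hat s)$, put $\varphi=\hat x+\hat s-\sqrt{(\hat x-\hat s)^2+4w}$ componentwise. Applying (2.2) with $z=\hat x-\varphi/2$ and $\sigma=\hat s-\varphi/2$ gives

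$$\max_\xi|\hat x-u|\le C\big(h^2+\|\varphi\|_\infty+\|K_h\hat x+q-\hat s\|_\infty\big).$$

On a curved domain, we use the usual symmetric boundary closure. If the segment from a node $\xi\in\Omega$ to a neighbor first meets $\partial\Omega$ at $\xi'=\xi\pm\vartheta h_ie_i$, the corresponding term in (1.3) is replaced by $a(\xi)[x(\xi)-g(\xi')]/(\vartheta h_i^2)$. Such a node is called *irregular*.

**Theorem 4.2.** *Let $\Omega$ be a bounded $C^\infty$ domain. Suppose that the data belong to $C^\infty(\overline\Omega)$, that $a,\omega>0$ on $\overline\Omega$, and that $g>0$ on $\partial\Omega$. With the closure above and $\kappa h\le h_i\le h$, the nodal error is at most $Ch^2$ for small $h$, uniformly in $\mu\in[0,1]$.*

*Proof.* Lemma 2.1 remains valid by the global $W^{2,p}$ estimates. Hence $u\ge c$ in a boundary strip of fixed width. Schauder estimates bound $u$ in $C^4$ on a narrower strip, uniformly in $\mu$.

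Enclose a fixed neighborhood of $\overline\Omega$ in a box aligned with the mesh. Let $v$ be an extension of $\tilde u$ that has compact support in the box and is bounded in $C^4$ on the union of the strip and the exterior of $\Omega$. On each ball of a small fixed radius, $F=-\Delta v$ is either Lipschitz or equal to $\tilde s$ plus a Lipschitz function. The proof of Proposition 4.1 therefore applies. By Lemma 4.1, $y=v_h/b$ satisfies (4.4).

In the half of the strip adjacent to $\partial\Omega$, choose $z=u$ and $\sigma=s$. There $Q_hF=F+O(h^2)$. Elsewhere, choose $z$ and $\sigma$ as in Steps 2 and 3. The residual is then $O(h^2)$ at all nodes that are not irregular.

At an irregular node, the truncation error of $u$ is $O(1)$, and

$$(K_h\mathbf 1)_\xi\ge c\,(K_h)_{\xi\xi}\ge c'h^{-2}.$$

Thus (4.8) holds. The same inequality shows that the barrier in Lemma 2.2 still works when $C'$ is large. Estimate (2.2) completes the proof. □

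### 4.3. Recovery of the noncontact set

The following consequence uses the standard nondegeneracy argument [7, 20].

**Corollary 4.1.** *Under Assumption 2.1 with $\mu=0$, there is a constant $C_0$ with the following property. Suppose $f\ge f_0>0$ on $B_R(\xi)\subset\Omega$, where $R=C_0h/\sqrt{f_0}$.*

1. *If $u(\xi)>0$, then $B_R(\xi)$ contains a node at which $x>0$.*
2. *If $\xi$ is a node and $x(\xi)>0$, then $B_R(\xi)$ contains a point at which $u>0$.*

*Proof.* Put $p=cf_0|\cdot-\xi|^2$, with $c$ so small that $|Lp|,|L_hp|\le f_0$.

In the first case, $L(u-p)\le0$ on $\{u>0\}\cap B_{R/2}(\xi)$. The function $u-p$ is positive at $\xi$ and nonpositive where $u=0$. By the maximum principle, $u>cC_0^2h^2/4$ somewhere on $\partial B_{R/2}(\xi)$. By (2.3), $u\ge(c'C_0^2-C)h^2$ at a nearest node. For large $C_0$, Theorem 4.1 gives $x>0$ there.

In the second case, the discrete maximum principle applied to $x-p$ gives a node of $B_R(\xi)$ with $x>cC_0^2h^2/4$. Theorem 4.1 gives $u>0$ at that node. □

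The statement has to concern the noncontact sets. For $a=f=1$, the solution $u=\frac12(\xi_1-t)^2$ is reproduced exactly, but its contact hyperplane may contain no node.

## 5. Physical-model benchmarks

We apply the results to three models in [3, Section 5.3]. No new computations are involved.

**Active obstacle problem.** For the gap above the obstacle $\psi$, the data are $a=1$, $g=0$, and $f=-\Delta\psi-1$. Replacing $\Delta\psi$ by $\Delta_h\psi$ changes the load by $O(h^2)$. Theorem 4.1 gives second-order convergence, with no need to determine the shape of the contact set.

**Reynolds cavitation.** Doubling the axial coordinate puts the Reynolds operator in the form $L$, with $a$ equal to the cube of the film thickness. Here $g=0$ and $f$ changes sign. Theorem 4.1 allows the cavitated region to reach the sides and corners, and it gives second-order convergence of the pressure. The lower order observed in [3] on coarse meshes therefore cannot persist.

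Since $\partial_i^2u$ is bounded, multilinear interpolation of $u$ has error $O(h^2)$. Consequently, the peak pressure and the trapezoidal pressure integral also converge with order two.

**The Harasim–Valdman benchmark** [22]. Here $a=1$ and $u=(|\xi|^2-R^2)_+^2$. The load $f$ is positive and Lipschitz, but has a kink on the circle $|\xi|=R$. Second derivatives of $f$ enter our proof only in (4.6). The kink adds a residual $O(h)$ on the set $S$ of nodes within distance $O(h)$ of the circle.

Let $p=[h^2+(|\xi|^2-R^2)^2]^{1/2}$. The function $t\mapsto\sqrt{h^2+t^2}$ is convex and 1-Lipschitz, and its second derivative is at least $c/h$ for $|t|\le Ch$. Hence $\Delta_hp\ge ch^{-1}\chi_S-C$, which gives $K_h^{-1}\chi_S=O(h)$. The added residual thus contributes $O(h^2)$ in (2.2).

Theorem 4.1 and Corollary 4.1 therefore hold for this example. Since $u\ge4R^2(|\xi|-R)_+^2$, every node misclassified by the exact discrete solution lies within $O(h)$ of the circle. This accounts for the bounded ratios of boundary error to mesh width in [3, Table 18].

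## 6. Conclusions and outlook

For smooth data and a scalar diffusion coefficient on a box, the standard difference scheme for the obstacle problem has the same maximum-norm order as for the Poisson equation. Singular free boundaries, loss of strict complementarity, and contact with the fixed boundary cause no logarithmic loss. With positive boundary data, the estimate is uniform along the weighted path $w=\mu\omega$, $0\le\mu\le1$, and extends to smooth curved domains. The reason is that the leading error depends only on the even part of the multiplier, whose oscillations are summable over all scales.

The results do not cover general matrix-valued coefficients, weights that vanish on only part of the domain, contact with a curved fixed boundary, or nonmonotone models such as the Bratu problem. It would be useful to know which of these cases retain the logarithm-free bound.
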